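# Kullback–Leibler aggregation of arbitrary dictionaries in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression with deterministic design and responses from a one-parameter exponential family. The general oracle inequalities available for model selection aggregation under Kullback–Leibler loss require upper and lower bounds on the variance. We ask in which families both bounds can be dropped. For every family with a log-concave Lebesgue density, we prove an oracle inequality with leading constant one and remainder $C(\log M)/n$. The constant $C$ is absolute, and neither the dictionary nor the regression function is restricted. For families with a quadratic variance function $v_0+v_1m+v_2m^2$, we find a sharp threshold. The minimax remainder is at most $(\log M)/n$ if $v_2<1$, equals $(\log M)/n$ for all $n$ and $M$ if $v_2=1$, and is infinite if $v_2>1$. These bounds hold in expectation, and we show that exponential deviation bounds are in general impossible.

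*Key words:* aggregation, oracle inequalities, generalized linear models, log-concavity, quadratic variance function, minimax lower bounds.

## 1. Introduction

Model selection aggregation asks for an estimator that performs almost as well as the best of $M$ given candidates, none of which need be correct. The problem was formulated by Nemirovski (2000), and Tsybakov (2003) identified $(\log M)/n$ as its optimal rate in Gaussian regression. With deterministic design, this rate is attained without any assumption on the candidates or on the regression function [Leung and Barron (2006), Dalalyan and Tsybakov (2008), Dai, Rigollet and Zhang (2012)].

Rigollet (2012) extended the problem to responses from an exponential family with cumulant function $b$, under Kullback–Leibler loss. His aggregate satisfies an oracle inequality with leading constant one and remainder
$$\frac{8B^2}{\kappa^2}\,\frac{\log M}{n}.\tag{1.1}$$
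Here $B^2$ bounds $b''$ from above on the real line, and $\kappa^2$ bounds it from below on the range of the dictionary. Of the five families in his Table 1, the Poisson, Gamma and negative binomial families have $B^2=\infty$. For the Bernoulli family, $1/\kappa^2$ grows exponentially with the sup-norm of the dictionary. Only the Gaussian family is left with a remainder that is uniform over dictionaries. We ask which other families admit such a remainder.

It turns out that bounded variance is neither necessary nor sufficient. Every family with a log-concave density admits the remainder $C(\log M)/n$, with the same constant for all of them (Theorem 3.1). For the families with quadratic variance function, which include the five above, we give a complete answer (Theorems 3.2 and 4.1). For example, Gamma responses of shape $\alpha\ge1$ can be aggregated with remainder $(\log M)/n$. When $\alpha<1$, no finite remainder is possible, even for two candidates.

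Some related results should be distinguished from ours. Butucea et al. (2017) obtain sharp Kullback–Leibler inequalities for densities and spectral densities, with constants that depend on norms of the logarithms of the candidates and of the target. In exponential family regression, Abramovich and Grinshtein (2016) have a leading constant larger than one, and Chen (2022) uses a Hellinger-type loss.

For density estimation from an i.i.d. sample, arbitrary dictionaries are handled in expectation by progressive mixtures [Barron (1987), Yang (2000), Catoni (2004)] and in deviation by Compton et al. (2026). These procedures output mixtures. A regression estimator must output a member of the family at each design point, and it has only one observation there. Mixtures remain in the family for binary responses, where the bound $(\log M)/n$ is folklore. The Gaussian and Poisson cases follow from known identities between prediction and estimation [George, Liang and Xu (2006), Atar and Weissman (2012)]. We claim no novelty for the upper bounds in these three cases. Jiao, Venkat and Weissman (2017) extend those identities to Gamma and negative binomial observations, but for a loss that is not the Kullback–Leibler divergence within the family.

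Section 2 reduces aggregation to a problem with one observation. Upper bounds are stated in Section 3 and lower bounds in Section 4. Section 5 gives examples and Section 6 contains the proofs. We write $x_+=\max(x,0)$, and $E[X;A]$ for the expectation of $X$ times the indicator of $A$.

## 2. Kullback–Leibler aggregation

### 2.1. Setup and notation

Let $\nu$ be a measure on $\mathbb R$ that is not a point mass, and set $b(\theta)=\log\int e^{\theta y}\nu(dy)$. Let $\Theta$ be the interior of $\{b<\infty\}$, assumed nonempty, and define
$$P_\theta(dy)=e^{\theta y-b(\theta)}\nu(dy),\qquad\theta\in\Theta.$$
A known dispersion parameter can be absorbed in $\theta$ and $\nu$. We write $p_\theta$ for the density of $P_\theta$ with respect to a fixed reference measure, and $m_\theta=b'(\theta)$ for its mean. The variance function is defined by $V(m_\theta)=b''(\theta)$. The Kullback–Leibler divergence is denoted by $\mathcal K$, and
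$$K(\theta,u)=\mathcal K(P_\theta\|P_u)=b(u)-b(\theta)-(u-\theta)m_\theta .$$

At design points $x_1,\dots,x_n$ we observe independent responses $Y_i\sim P_{\theta_i}$, so that the regression function is $f(x_i)=m_{\theta_i}$. A dictionary is a list $\mathcal H=(h_1,\dots,h_M)$ of $M\ge2$ functions with values in $\Theta$. As in Rigollet (2012), the excess-KL of an estimator $\hat\theta\in\Theta^n$ is
$$\mathcal E_{\rm KL}(\hat\theta,\mathcal H)=\frac1n\sum_{i=1}^nK(\theta_i,\hat\theta_i)-\min_{j\le M}\frac1n\sum_{i=1}^nK(\theta_i,h_j(x_i)).$$
We study the minimax remainder over all dictionaries,
$$\mathcal R_{n,M}=\sup_{\mathcal H}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta^n}\mathbb E\,\mathcal E_{\rm KL}(\hat\theta,\mathcal H).$$
Since the dictionary is arbitrary, the choice of link function plays no role. We allow estimators to use auxiliary randomization. By convexity of $K(\theta,\cdot)$, it can be averaged out without increasing the risk.

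### 2.2. Sequential aggregates

Fix $\eta\in(0,1]$. The following condition concerns a single observation $Y\sim P_\theta$.

**Condition $\mathrm M(\eta)$.** *For every finitely supported probability measure $w$ on $\Theta$, there is an estimator $g_w(Y)\in\Theta$ such that, for all $\theta\in\Theta$,*
$$E_\theta K(\theta,g_w(Y))\le-\frac1\eta\,E_\theta\log\int\Big(\frac{p_u(Y)}{p_\theta(Y)}\Big)^\eta w(du).\tag{2.1}$$

This is a variant of the mixability conditions of Vovk (1990), Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009). The difference is that $g_w$ may look at the current response. The telescoping argument below is theirs.

Given a probability vector $\pi$, let $w_i$ put on the points $h_j(x_i)$ masses proportional to $\pi_j\prod_{k<i}p_{h_j(x_k)}(Y_k)^\eta$. Define
$$\hat\theta_i=g_{w_i}(Y_i),\qquad i=1,\dots,n.\tag{2.2}$$
All our constructions of $g_w$ are explicit and measurable in $w$.

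**Proposition 2.1.** *Under Condition $\mathrm M(\eta)$, the aggregate (2.2) satisfies*
$$\mathbb E\sum_{i=1}^nK(\theta_i,\hat\theta_i)\le\min_{j\le M}\Big\{\sum_{i=1}^nK(\theta_i,h_j(x_i))+\frac1\eta\log\frac1{\pi_j}\Big\}.$$

*Proof.* Apply (2.1) conditionally on $Y_1,\dots,Y_{i-1}$ and sum over $i$. The right-hand sides add up to
$$-\frac1\eta\,\mathbb E\log\sum_j\pi_j\prod_{i=1}^n\Big(\frac{p_{h_j(x_i)}(Y_i)}{p_{\theta_i}(Y_i)}\Big)^\eta .$$
Now bound the sum over $j$ from below by any one of its terms. ∎

From now on $\pi$ is uniform.

## 3. Main results

### 3.1. Log-concave families

We call the family *log-concave* if $\nu(dy)=e^{-W(y)}dy$ for a convex function $W:\mathbb R\to(-\infty,\infty]$. No smoothness or strict convexity is assumed, and the support may be any interval.

**Theorem 3.1.** *There is an absolute constant $\eta_0>0$ such that every log-concave family satisfies Condition $\mathrm M(\eta_0)$. Hence, for every dictionary and every $\theta\in\Theta^n$, the aggregate (2.2) satisfies*
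$$\mathbb E\,\mathcal E_{\rm KL}(\hat\theta,\mathcal H)\le\frac{\log M}{\eta_0\,n}.$$

Our proof gives a very small value of $\eta_0$. Theorem 4.2 shows that $\eta_0=1$ is impossible.

### 3.2. Families with quadratic variance function

Suppose that $V(m)=v_0+v_1m+v_2m^2$. Morris (1982) showed that, up to affine maps of $Y$, the family is then one of the following.

- If $v_2<0$, it is binomial.
- If $v_2=0$, it is Gaussian or Poisson.
- If $v_2=1/\alpha>0$, it is Gamma, negative binomial or generalized hyperbolic secant, with shape $\alpha$.

For $\alpha=1$, the last three are the exponential, geometric and hyperbolic secant families.

**Theorem 3.2.** *A family with quadratic variance function and $v_2\le1$ satisfies Condition $\mathrm M(1)$. Hence, for every dictionary and every $\theta\in\Theta^n$, the aggregate (2.2) satisfies*
$$\mathbb E\,\mathcal E_{\rm KL}(\hat\theta,\mathcal H)\le\frac{\log M}{n}.$$
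*If $v_2=1$, one can take for $g_w$ the Bayes estimator under the prior $w$, and (2.1) is then an equality for every $\theta$.*

When $v_2=1$, the aggregate can thus be computed in $O(nM)$ operations. With $f_j=b'\circ h_j$, it estimates $f(x_i)$ by
$$\hat f(x_i)=\frac{\sum_jf_j(x_i)\prod_{k\le i}p_{h_j(x_k)}(Y_k)}{\sum_j\prod_{k\le i}p_{h_j(x_k)}(Y_k)}.\tag{3.1}$$
Note that the products include the current response and none of the later ones.

### 3.3. Discussion

Condition $\mathrm M(\eta)$ becomes weaker as $\eta$ decreases, and Proposition 2.1 treats one coordinate at a time. The responses may therefore come from different families, each covered by Theorem 3.1 or 3.2.

Unlike the aggregate behind (1.1), ours need not be a convex combination of the $h_j$. This cannot be avoided. Take exponential responses, $n=2$, and the two candidate rate vectors $(1,2)$ and $(2,1)$. Let the true means be $(N,2N)$ or $(2N,N)$. The rate vector $(1+t,2-t)$, $0\le t\le1$, has excess-KL $N(1-t)/2+O(1)$ in the first case and $Nt/2+O(1)$ in the second. The total variation distance between the two laws is less than one and does not depend on $N$. Hence every convex aggregate has unbounded worst-case excess risk.

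## 4. Optimal rates of aggregation

The first lower bound shows that the restriction $v_2\le1$ is necessary, and that (3.1) attains $\mathcal R_{n,M}$ exactly.

**Theorem 4.1.** *Let the variance function be quadratic, and let $n\ge1$ and $M\ge2$. If $v_2=1$, then $\mathcal R_{n,M}=(\log M)/n$. If $v_2>1$, then $\mathcal R_{n,M}=\infty$.*

The second shows that the constant in Theorem 3.2 cannot be improved in any family. It also gives a local form of the threshold $v_2=1$.

**Theorem 4.2.** *For every exponential family,*
$$\liminf_{M\to\infty}\ \sup_{n\ge1}\frac{n\,\mathcal R_{n,M}}{\log M}\ge1 .$$
*The inequality is strict if $V''(m)>2$ for some $m$.*

The log-concave family generated by the Laplace density has $b(\theta)=-\log(1-\theta^2)$ and $V''(0)=3$. It therefore needs a constant larger than one.

Rigollet (2012) also proves (1.1) with probability $1-\delta$, with $\log(M/\delta)$ in place of $\log M$. For arbitrary dictionaries this fails, even when the dictionary contains the truth.

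**Theorem 4.3.** *Let the variance function be quadratic with $v_2>0$. There are $c,\delta_0>0$, depending only on the family, with the following property. For $M\ge2$, $n\ge M-1$ and $0<\delta\le\delta_0$, there is a dictionary $\mathcal H$ such that every estimator satisfies*
$$\max_{\theta\in\mathcal H}\ \mathbb P_\theta\Big(\mathcal E_{\rm KL}(\hat\theta,\mathcal H)\ge c\,\frac{\min(M,\delta^{-v_2})}{n}\Big)\ge\delta .$$

## 5. Examples

### 5.1. The classical families

Table 1 compares our results with (1.1), for dictionaries bounded by $R$ in sup-norm.

**Table 1.** *Remainder terms, multiplied by $n$.*

| Family | Bound (1.1) | $n\mathcal R_{n,M}$ |
|---|---|---|
| Gaussian | $8\log M$ | $\le\log M$ |
| Bernoulli | of order $e^R\log M$ | $\le\log M$ |
| Poisson | does not apply | $\le\log M$ |
| Gamma, negative binomial, $\alpha>1$ | does not apply | $\le\log M$ |
| Exponential, geometric | does not apply | $=\log M$ |
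| Gamma, negative binomial, $\alpha<1$ | does not apply | $=\infty$ |

As an illustration, suppose that we aggregate variance functions from $k$ independent centered Gaussian observations at each design point. The sums of squares are Gamma with shape $k/2$. The minimax remainder is infinite for $k=1$ and equals $(\log M)/n$ for $k=2$.

### 5.2. Other families

Theorem 3.1 covers Gaussian responses truncated to any interval. It covers Gamma responses with known scale and unknown shape, after taking logarithms. It also covers the exponential tilts of the uniform law on $[0,1]$, for which (1.1) is of order $R^2(\log M)/n$.

The theorem does not extend to log-concave sequences. Let $\nu(\{k\})=e^{-|k|^3}$ for $k\in\mathbb Z$, a family with bounded variance, and put $u_k=(k+1)^3-k^3$. As $k\to\infty$, the law $P_{u_k}$ approaches the uniform law on $\{k,k+1\}$. At the midpoint $\bar u$ of $u_{k-1}$ and $u_k$, each of the points $k\pm1$ has mass at most $e^{-3k}$. Hence $K(u_{k-1},\bar u)$ and $K(u_k,\bar u)$ both tend to infinity. The event $\{Y=k\}$ has probability close to $1/2$ under both parameters, and on it any estimate lies on the wrong side of $\bar u$ for one of them. Thus $\mathcal R_{n,2}=\infty$. We do not have a description of all the families that admit a remainder of order $(\log M)/n$.

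## 6. Proof of the main results

### 6.1. Some useful results on log-concave families

In Sections 6.1 and 6.2, the family is log-concave, $p_\theta$ is the Lebesgue density, and $\mathcal Y$ is the interior of the support. The letters $c,C$ denote positive absolute constants that may change from line to line.

An integrable log-concave function decays exponentially, so $\{b<\infty\}$ is open. Consequently $b'$ maps $\Theta$ onto $\mathcal Y$ [Barndorff-Nielsen (1978)].

Condition $\mathrm M(\eta)$ is invariant under affine changes of $Y$ and translations of the parameter. Given any base point in $\Theta$, we may therefore move it to $0$ and assume that
$$p_0=e^{-W},\qquad\inf W=0,\qquad m_0=0.\tag{6.1}$$
Define
$$\ell_u(y)=\log\frac{p_u(y)}{p_0(y)}=uy-b(u),\qquad\phi(y)=\max_u\ell_u(y).$$
Then $K(\theta,0)=\phi(m_\theta)$ and
$$K(\theta,0)-K(\theta,u)=\ell_u(m_\theta).\tag{6.2}$$
Thus $\ell_u(m_\theta)$ is the gain from reporting $u$ instead of $0$.

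When $\theta$ is fixed, we drop it from $P_\theta,E_\theta,p_\theta,m_\theta$, and we put $H=\sup p$ and $S=\log(H/p)\ge0$. For $y,y'\in\mathcal Y$,
$$\theta(y'-y)=W(y')-W(y)-S(y')+S(y).\tag{6.3}$$

We use three classical properties of log-concave densities.

- Both $P(Y\le m)$ and $P(Y\ge m)$ are at least $1/e$ [Grünbaum's inequality; see Lovász and Vempala (2007)].
- $S(m)\le1$ [Fradelizi (1997)]. In particular, $W(0)\le1$.
- The ratio $P(Y>y)/p(y)$ is nonincreasing on $\mathcal Y$.

**Lemma 6.1.** *Under (6.1), the following hold for $\theta,u\in\Theta$ and $y,y'\in\mathcal Y$.*

(a) *$H|y-m|\le3+S(y)$, and hence $|y-m|p(y)\le3e^{-S(y)/2}$.*

(b) *If $m\le y\le y'$, then $p(y')\le e\,p(y)$ and $P(Y>y)\le e\,p(y)/H$. Given $Y>y$, the variables $Y-y$ and $S(Y)-S(y)$ are stochastically dominated by exponential variables with means $e/H$ and $1$.*

(c) *$|\theta|\le e\min\{e^{\phi(m)},\,H(1+W(m))\}$.*

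(d) *If $y>0$, $W(y)>1$ and $0<\delta\le1$, then $\int_y^\infty e^{-\delta(W(x)-W(y))}dx\le1/\delta$.*

(e) *$\phi(y)\ge W(y)/2-\log2$ and $|y|\le5+2\phi(y)$.*

(f) *$b(u)\ge c\min(u^2,|u|)$.*

*Proof.* (a) Let $y^*$ be a mode of $p$. Integrating $p$ between $y^*$ and $y$ and using concavity of $\log p$ gives
$$1\ge H|y-y^*|\int_0^1e^{-xS(y)}dx\ge\frac{H|y-y^*|}{1+S(y)}.$$
Apply this at $y$ and at $m$.

(b) We have $p(y)\ge\min\{p(m),p(y')\}\ge p(y')/e$. The hazard rate is nondecreasing, so it is at least $p(m)\ge H/e$ to the right of $m$. Its monotonicity also gives $P(Y>y'\mid Y>y)\le e^{-(S(y')-S(y))}$. These facts imply the claims.

(c) Let $\theta>0$; the other case is symmetric. For $x\le m$, we have $p(x)\le H$ and $p(x)\le e^{\ell_\theta(x)}=e^{\phi(m)-\theta(m-x)}$. Moreover $e^{\phi(m)}=p(m)e^{W(m)}\le He^{W(m)}$. Integrating over $x\le m$ gives
$$1/e\le\min\{e^{\phi(m)},H(1+W(m))\}/\theta .$$

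(d) Let $y^*$ now be a mode of $p_0$. Convexity gives $\delta W(x)\ge W(y^*+\delta(x-y^*))$, so $\int e^{-\delta W}\le1/\delta$. The assumptions imply $y\ge y^*$, so $W(y+x)-W(y)\ge W(y^*+x)$ for $x>0$.

(e) Take $u=W'(y)/2$, where $W'$ is the right derivative. Then $u(x-y)\le(W(x)-W(y))/2$, so
$$e^{-\ell_u(y)}=\int e^{u(x-y)-W(x)}dx\le e^{-W(y)/2}\int e^{-W/2}\le2e^{-W(y)/2}.$$
The second claim follows from (a) at $\theta=0$.

(f) Let $u>0$. Since $p_0\le1$, we have $P_0(Y\ge1/6)\ge1/e-1/6\ge1/6$. Hence
$$e^{b(u)}=1+E_0(e^{uY}-1-uY)\ge1+(e^{u/6}-1-u/6)/6.$$
The case $u<0$ is symmetric. ∎

We record two consequences. By (c), (e) and $0\le b(u)\le um_u$, there is for each $D>0$ a constant $C_D$, depending only on $D$, such that
$$K(u,0)\le D\quad\Longrightarrow\quad|u|+|m_u|+b(u)\le C_D.\tag{6.4}$$
In particular, $\{u:K(u,0)\le D\}$ is a compact subinterval of $\Theta$, with $K(u,0)=D$ at its endpoints.

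Next, Chernoff's bound gives $P_0(\phi(Y)>x)\le2e^{-x}$, so
$$E_0e^{\phi(Y)/2}\le3.\tag{6.5}$$
The same tail bound holds for $\phi-\ell_\theta$ under $P_\theta$. Hence $\phi$ is integrable under every $P_\theta$.

In smooth cases, $W'(Y)$ is the classical unbiased estimator of $\theta$ [Hudson (1978)]. It need not lie in $\Theta$. The next lemma shows that a small shift moves it into $\Theta$ and guarantees a proportionate likelihood.

**Lemma 6.2.** *For $y\in\mathcal Y$ and $q>0$, there is $g\in\Theta$ such that*
$$|g-W'(y)|\le q,\qquad p_g(y)\ge\tfrac14\min\{q,\max_up_u(y)\}.$$

*Proof.* Let $\omega(x)=W(y+x)-W(y)-W'(y)x$, a nonnegative convex function with $\omega(0)=0$. The integral $\int e^{sx-\omega(x)}dx$ is finite exactly when $W'(y)+s\in\Theta$, and it then equals $1/p_{W'(y)+s}(y)$.

Let $a$ be the smaller of the two integrals $\int_0^\infty e^{-\omega(\pm x)}dx$. The previous integral is at least $a$ for every $s$, so $a<\infty$ and $\max_up_u(y)\le1/a$. Suppose that $a$ corresponds to the minus sign; the other case is symmetric. Put $r=\min\{q,1/(2a)\}$ and $g=W'(y)-r$.

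The positive half-line contributes at most $1/r$ to $1/p_g(y)$. On $(0,\infty)$, the function $e^{-\omega(-x)}-e^{-x/a}$ has integral zero. It is first nonnegative and then nonpositive, because $\omega(-x)/x$ is nondecreasing. Therefore
$$\int_0^\infty e^{rx-\omega(-x)}dx\le\int_0^\infty e^{rx-x/a}dx\le2a\le1/r.$$
Thus $p_g(y)\ge r/2$. ∎

### 6.2. Proof of Theorem 3.1

The main step is the following lemma. It converts a log-likelihood ratio $L$ against $P_0$ into an estimator. The estimator gains whatever $L$ gains above a level $z$, at a cost that is exponentially small in $z$.

**Lemma 6.3.** *There are absolute constants $\gamma\in(0,1)$ and $z_0>0$ with the following property. Assume (6.1), let $z\ge z_0$, and let $L\le\phi$ be a measurable function with $E_0e^{L(Y)}\le1$. Then there is an estimator $g$ such that, for all $\theta\in\Theta$,*
$$E_\theta\,\ell_{g(Y)}(m_\theta)\ge E_\theta(L(Y)-z)_+-e^{-2\gamma z}.$$

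*Proof.* We use absolute constants $\delta\le1/2$, $A\ge100$ and $\Gamma\ge12e$, which are fixed below in this order. Put $t=z/A$. By the choice of $z_0$, we may assume that $t$ is large in terms of these constants. By the symmetry $y\mapsto-y$, it suffices to define $g$ on $\mathcal Y\cap(0,\infty)$ so that, for every $\theta$,
$$G:=E\big[\ell_{g(Y)}(m)-(L(Y)-z)_+;\,Y>0\big]\ge-Ce^{-ct}.\tag{6.6}$$

*Step 1: points where $L$ is large and $W$ is not.* Let
$$B=\{y\in\mathcal Y:y>0,\ W(y)\le3t,\ L(y)>z\}.$$
For $y\in B$, choose $g=g(y)$ between $0$ and the maximizer of $u\mapsto\ell_u(y)$ so that $\ell_g(y)=L(y)-z+\Gamma$. This is possible because that value lies in $(0,\phi(y)]$.

Since $m_g\le y$, we have $\phi(m_g)=\ell_g(m_g)\le\ell_g(y)$. Lemma 6.1(c) then gives
$$0<g(y)\le e^{1+\Gamma-z+L(y)}\le e^{-t}e^{L(y)}p_0(y).$$
Now use $\ell_g(m)=\ell_g(y)-g\cdot(y-m)$ and $|y-m|p(y)\le3$ to get
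$$E\big[\ell_{g(Y)}(m)-(L(Y)-z)_+;\,Y\in B\big]\ge\Gamma P(B)-3e^{-t}.\tag{6.7}$$

If $W\le3t$ on all of $\mathcal Y\cap(0,\infty)$, set $g=0$ off $B$, and (6.6) follows. Otherwise there are points $0<T_1<T$ in $\mathcal Y$ with $W(T_1)=t$ and $W(T)=3t$.

*Step 2: the remaining points.* Let $u_1>0$ satisfy $K(u_1,0)=\Gamma$. Set $g=0$ on $(0,T_1]\setminus B$ and $g=u_1$ on $(T_1,T]\setminus B$. For $y>T$, put $\Delta(y)=W(y)-3t\ge0$ and define $g(y)$ by Lemma 6.2 with
$$q(y)=e^{L(y)}p_0(y)+\delta e^{-\delta\Delta(y)}.$$
By Lemma 6.1(d), the integral of $q$ over $y>T$ is at most $2$. Let $\bar L=\min\{\log(q/p_0),\phi\}$. For $y>T$, Lemmas 6.1(e) and 6.2 give
$$\bar L\ge L,\qquad\bar L\ge W/2+\log\delta\ge0,\qquad\ell_{g(y)}(y)\ge\bar L(y)-\log4.\tag{6.8}$$

Put $\rho=\sup_{y\ge T}|y-m|p(y)\le3$, and decompose
$$\ell_g(m)=\ell_g(y)-(g-W'(y))(y-m)-(W'(y)-\theta)(y-m)-\theta(y-m).$$
The second term contributes at most $2\rho$ in absolute value to the expectation over $\{Y>T\}$. For the third, use $(W'-\theta)p=-p'$ and integrate by parts. The boundary term at the right end of $\mathcal Y$ is nonpositive, so
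$$E[(W'(Y)-\theta)(Y-m);Y>T]\le(T-m)p(T)+P(Y>T).$$

Note that $\bar L-(L-z)_+\ge\min(\bar L,z)$ and $1+\log4\le3$. Combining these bounds with (6.7) gives
$$G\ge\min\{\Gamma,\ell_{u_1}(m)\}\,P(T_1<Y\le T)+E[\xi(Y);Y>T]-3\rho-3e^{-t},\tag{6.9}$$
where
$$\xi(y)=\min\{\bar L(y),z\}-\theta(y-m)-3.$$

*Step 3: a bound on $\xi$.* We show that if $\theta>0$ and $W(m)\le100t$, then
$$E[\xi(Y)\mid Y>T]\ge W(m)/4-C_2,\tag{6.10}$$
where the absolute constant $C_2$ does not depend on $\Gamma$.

Let $T'=\max(T,m)$. On $(T,T']$ we have $\Delta\le W(m)$. For $y>T'$, (6.3) gives
$$\Delta(y)\le W(m)+S(y)-S(T')+\theta(y-T').$$
Parts (b) and (c) of Lemma 6.1 therefore yield an absolute constant $C_1\ge1$ such that
$$E[\Delta^2\mid Y>T]\le C_1^2(1+W(m))^2.\tag{6.11}$$

By (6.3), $\theta(y-m)\le W(y)-W(m)+1$. Also $W-z\le\Delta-z/4\le\Delta^2/z$. Hence, for $y>T$,
$$\begin{aligned}
\phi(y)-\theta(y-m)&\ge\phi(m)\ge W(m)/2-\log2,\\
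\log(q/p_0)(y)-\theta(y-m)&\ge W(m)-1+\log\delta-\delta\Delta(y),\\
z-\theta(y-m)&\ge W(m)-1-\Delta(y)^2/z.
\end{aligned}$$
It follows that $\xi\ge W(m)/2-4+\log\delta-\delta\Delta-\Delta^2/z$. Fix $\delta=1/(8C_1)$ and $A=808C_1^2$. By (6.11), both $\delta\Delta$ and $\Delta^2/z$ have conditional mean at most $(1+W(m))/8$. This proves (6.10).

*Step 4: proof of (6.6).* If $\theta>u_1$, then $\ell_{u_1}(m)\ge\Gamma$, so the minimum in (6.9) equals $\Gamma$. We distinguish four cases.

**Case 1: $\theta>u_1$ and $m\le T_1$.** Here $W(m)\le t$. By (6.9) and (6.10),
$$G\ge\Gamma P(T_1<Y\le T)-C_2P(Y>T)-3\rho-3e^{-t}.$$
If $S(T)>t$, parts (a) and (b) of Lemma 6.1 give $P(Y>T)+\rho\le Ce^{-t/2}$, and we are done.

If $S(T)\le t$, then (6.3) gives $\theta(T-T_1)\ge t$ and $\theta(T-m)\le3t+1$. With Lemma 6.1(c), this yields
$$T-m\le4(T-T_1),\qquad1/H\le2e(T-T_1).$$
Lemma 6.1(b) gives
$$P(T_1<Y\le T)\ge(T-T_1)p(T)/e,\qquad P(Y>T)\le e\,p(T)/H.$$
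Writing $y-m=(T-m)+(y-T)$, it also gives $\rho\le e(T-m)p(T)+eP(Y>T)$. Hence
$$C_2P(Y>T)+3\rho\le C\,P(T_1<Y\le T),$$
with $C$ independent of $\Gamma$. We fix $\Gamma\ge C$ and obtain $G\ge-3e^{-t}$.

**Case 2: $\theta>u_1$, $m>T_1$ and $W(m)\le100t$.** Now $W(m)\ge t$, so the right-hand side of (6.10) is at least $\Gamma$. Since $P(Y>T_1)\ge1/e$, (6.9) gives $G\ge\Gamma/e-12\ge0$.

**Case 3: $\theta>u_1$ and $W(m)>100t$.** Here $m>T$. By (6.8), $\min(\bar L,z)$ is nonnegative for $y>T$ and at least $40t$ for $y\ge m$. For $y\le T$, (6.3) gives $S(y)\ge(\theta(T-y)-3t)_+$. Lemma 6.1(a) then gives
$$\theta E[Y-m;Y>T]=\theta E[m-Y;Y\le T]\le3\int_0^\infty e^{-(x-3t)_+/2}dx=9t+6.$$
Thus $G\ge40t/e-9t-21\ge0$.

**Case 4: $\theta\le u_1$.** If $0<\theta\le u_1$, then $W(m)\le2\Gamma+2$ by Lemma 6.1(e). Hence $m<T_1$, and $\theta/H\le C$ by Lemma 6.1(c). By (6.3) and Lemma 6.1(a), we get $W(y)\le C(1+S(y))$ for $y\ge T_1$. If $\theta\le0$, then $m\le0$, and the same bound follows from (6.3) applied to the points $0$ and $y$.

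In both situations, $S(y)\ge ct-1$ for $y\ge T_1$. Parts (a) and (b) of Lemma 6.1 give $\rho+P(Y>T_1)\le Ce^{-ct}$. Moreover $\xi\ge-C(1+S)$ for $y>T$, so
$$E[\xi(Y);Y>T]\ge-C(2+S(T))e^{-S(T)}\ge-Ce^{-ct}.$$

It remains to bound the first term of (6.9). By (6.4), $\ell_{u_1}(m)\ge-C(1+(-m)_+)$. If $m<0$, then $\theta<0$, and Lemma 6.1(d) with $\delta=1$ gives $P(Y>T_1)\le p(T_1)$. Therefore
$$|m|P(Y>T_1)\le(T_1-m)p(T_1)\le Ce^{-ct}.$$
Every term of (6.9) is thus at least $-Ce^{-ct}$. ∎

*Proof of Theorem 3.1.* Fix a finitely supported $w$. We choose a base point adapted to $w$ and apply Lemma 6.3 at a random level. The absolute constant $D\ge1$ is fixed in Step 3, and $\eta$ is then taken small in terms of $D$.

*Step 1: the base point.* For $u_0\in\Theta$, let $\tilde u$ be the projection of $u$ on the compact interval $\{u:K(u,u_0)\le D\}$. The function $u_0\mapsto\int(\tilde u-u_0)\,w(du)$ is continuous. It is nonnegative at the smallest atom of $w$ and nonpositive at the largest. Take its first zero between them as base point, and normalize as in (6.1). Write $[a_-,a_+]$ for the corresponding interval. Then
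$$\int\ell_{\tilde u}(y)\,w(du)=-s\quad\text{for all }y,\qquad\text{where }s=\int b(\tilde u)\,w(du).\tag{6.12}$$
If $s=0$, then $w$ is the point mass at $0$ and $g_w=0$ works. Assume that $s>0$.

By (6.2), inequality (2.1) is equivalent to
$$E_\theta\,\ell_{g(Y)}(m_\theta)\ge E_\theta\Psi(Y),\qquad\Psi(y)=\frac1\eta\log\int e^{\eta\ell_u(y)}w(du).\tag{6.13}$$
Let $w_+$ and $w_-$ be $w$ conditioned on $u>a_+$ and on $u<a_-$. Define
$$\Lambda=\max\Big\{\frac\phi2,\ \ell_{a_-},\ \ell_{a_+},\ \log\int e^{\ell_u}w_-(du),\ \log\int e^{\ell_u}w_+(du)\Big\},$$
omitting a term if its conditioning event has mass zero. Then $\Lambda\le\phi$, and $E_0e^\Lambda\le7\le e^2$ by (6.5). So Lemma 6.3 applies to $L=\Lambda-2$.

*Step 2: pointwise bounds on $\Psi$.* Suppose first that $\phi(y)\le D$. By (6.4) and parts (e) and (f) of Lemma 6.1, we have $|\ell_{\tilde u}(y)|\le C_D$ and $\ell_{\tilde u}(y)^2\le C_Db(\tilde u)$, after enlarging $C_D$. For $\eta\le1/(2C_D)$, (6.12) then gives
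$$\int e^{\eta\ell_{\tilde u}(y)}w(du)\le1-\eta s+C_D\eta^2s\le e^{-\eta s/2}.\tag{6.14}$$
The concave function $u\mapsto\ell_u(y)$ has its maximum in $[a_-,a_+]$, so $\ell_u(y)\le\ell_{\tilde u}(y)$. Hence
$$\Psi(y)\le-s/2\qquad\text{if }\phi(y)\le D.\tag{6.15}$$

Next we show that, for an absolute constant $C_3\ge1$ independent of $D$,
$$\Psi\le\Lambda-D\quad\text{and}\quad e^{\eta\Psi}\le1+C_3s(e^{\eta\Lambda}-1)\qquad\text{on }\{\phi>D\}.\tag{6.16}$$
By symmetry, let $y>m_a$, where $a=a_+$. Put $\varepsilon=w(u>a)$. We have $\Lambda(y)\ge\ell_a(y)\ge D$, and $\ell_u(y)\le\ell_{\tilde u}(y)\le\ell_a(y)$ for $u\le a$. Jensen's inequality for $w_+$ gives
$$e^{\eta\Psi(y)}\le\int_{u\le a}e^{\eta\ell_{\tilde u}(y)}w(du)+\varepsilon e^{\eta\Lambda(y)}.\tag{6.17}$$

The function $\ell_a-\ell_{\tilde u}$ is nondecreasing and $\ell_a(m_a)=D$. Hence $\ell_{\tilde u}(y)\le\Lambda(y)-D+\ell_{\tilde u}(m_a)$. For $u>a$, the right-hand side of this inequality equals $\Lambda(y)$. So (6.17) is at most
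$$e^{\eta(\Lambda(y)-D)}\int e^{\eta\ell_{\tilde u}(m_a)}w(du),$$
and (6.14) at the point $m_a$ proves the first part of (6.16).

For the second part, put $x=\eta\Lambda(y)$ and $r=\ell_{\tilde u}(y)/\Lambda(y)\le1$. Parts (e) and (f) of Lemma 6.1 give $|y|\le9\Lambda(y)$ and then $|r|\le C(b(\tilde u)+b(\tilde u)^{1/2})$. For $r\le1$ and $x>0$,
$$e^{rx}-1-rx\le\min(r^2,|r|)(e^x-1).$$
The bound with $r^2$ holds because $(e^x-1-x)/x^2$ is increasing on $\mathbb R$. The bound with $|r|$ is needed only for $r<-1$, where the left-hand side is at most $|r|x$.

Since $\min(r^2,|r|)\le Cb(\tilde u)$, (6.12) gives $\int e^{\eta\ell_{\tilde u}(y)}w(du)\le1+Cs(e^x-1)$. The right-hand side of (6.17) exceeds this integral by at most $\varepsilon(e^x-1)$. Finally, $D\le am_a\le a(5+2D)$ gives $a\ge1/7$. Hence $b(a)\ge c$ and $\varepsilon\le s/b(a)\le Cs$. This proves (6.16).

*Step 3: a random level.* Enlarge $z_0$ so that $e^{-\gamma z_0}\le1/4$. Let $\zeta\ge z_0$ be independent of $Y$, with
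$$\Pr(\zeta\le z)=\min(1,se^{\gamma z}),\qquad z\ge z_0.$$
Integration by parts gives $\beta:=Ee^{-2\gamma\zeta}\le\min(1,s/2)$. Let $g_w$ be the estimator of Lemma 6.3 for $L=\Lambda-2$ and $z=\zeta$. Its expected gain is at least $E_\theta F(\Lambda(Y))-\beta$, where
$$F(\lambda)=E(\lambda-2-\zeta)_+=\int_{z_0+2\le x\le\lambda}\min(1,se^{\gamma(x-2)})\,dx.$$
To prove (6.13), it remains to check that $\Psi\le F(\Lambda)-\beta$ pointwise. On $\{\phi\le D\}$ this follows from (6.15), so we work on $\{\phi>D\}$, where $\Lambda\ge D$.

Choose an absolute constant $x_1\ge z_0+3$ such that $e^{\gamma(x-2)}\ge2C_3e^{\gamma x/2}$ for $x\ge x_1$. Fix $D\ge2x_1+1$ so large that $2C_3e^{\gamma(2x_1+1-D)/2}\le1$. Finally, fix $\eta=\eta_0\le\min\{\gamma/2,1/(2C_D)\}$.

If $s\ge e^{-\gamma D/2}$, then $\zeta\le D/2$. The first part of (6.16) gives
$$F(\Lambda)-\beta\ge\Lambda-3-D/2\ge\Lambda-D\ge\Psi.$$

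If $s<e^{-\gamma D/2}$, then $C_3s\le1$. The second part of (6.16) gives
$$\Psi\le\int_0^\Lambda\frac{C_3se^{\eta x}}{1+C_3s(e^{\eta x}-1)}\,dx\le\int_0^\Lambda\min(1,C_3se^{\gamma x/2})\,dx.$$
Put $\sigma=C_3se^{\gamma x_1/2}$. On $[0,x_1]$, the last integrand is at most $\sigma$. On $[x_1,\Lambda]$, it is at most the integrand of $F$. On $[x_1,2x_1+1]$, it is smaller than the integrand of $F$ by at least $\sigma$, by the choice of $D$. Hence $F(\Lambda)-\Psi\ge\sigma\ge\beta$.

This proves Condition $\mathrm M(\eta_0)$, and Proposition 2.1 gives the oracle inequality. ∎

### 6.3. Proof of Theorem 3.2

When $v_2=1$, every density has an estimator with exactly the same risk.

**Lemma 6.4.** *Consider the exponential, geometric or hyperbolic secant family. Let $Q$ be a probability measure equivalent to $\nu$. There is an estimator $g_Q$ such that*
$$E_\theta K(\theta,g_Q(Y))=\mathcal K(P_\theta\|Q)$$
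*whenever the right-hand side is finite. If $Q=\int P_u\,w(du)$ with $w$ finitely supported, then $m_{g_Q(y)}$ is the posterior mean of $m_u$ given $Y=y$.*

*Proof. Exponential family.* Write $\lambda=-\theta$ for the rate. Let $r$ be the hazard rate of $Q$, so that $Q$ has density $r(y)\exp(-\int_0^yr)$. We estimate $\lambda$ by $r(Y)$. Fubini's theorem gives
$$E_\theta\int_0^Yr=\int_0^\infty r(y)e^{-\lambda y}dy=E_\theta\,r(Y)/\lambda.$$
This is finite when $\mathcal K(P_\theta\|Q)<\infty$, by the entropy inequality, because $\int_0^Yr$ is standard exponential under $Q$. Therefore
$$\mathcal K(P_\theta\|Q)=E_\theta\Big[\log\frac\lambda{r(Y)}-1+\frac{r(Y)}\lambda\Big]=E_\theta K(\theta,-r(Y)).$$
For a mixture, $1/r(y)=\int e^{-\lambda y}dw\big/\int\lambda e^{-\lambda y}dw$, which is the posterior mean of $1/\lambda$.

*Geometric family.* Write $P_\theta(\{y\})=\lambda(1-\lambda)^y$ for $y=0,1,\dots$, and estimate $\lambda$ by $r(Y)$, where $r(y)=Q(\{y\})/Q([y,\infty))$. Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. The chain rule gives
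$$\mathcal K(P_\theta\|Q)=\sum_{y\ge0}(1-\lambda)^y\,\mathrm{kl}(\lambda,r(y))=E_\theta\,\mathrm{kl}(\lambda,r(Y))/\lambda.$$
Now $\mathrm{kl}(\lambda,r)/\lambda$ is the divergence between the geometric laws with parameters $\lambda$ and $r$. For a mixture, $1/r(y)$ is again the posterior mean of $1/\lambda=1+m_u$.

*Hyperbolic secant family.* Here $\nu(dy)=dy/(2\cosh(\pi y/2))$, $\Theta=(-\pi/2,\pi/2)$, $b(\theta)=-\log\cos\theta$ and $m_\theta=\tan\theta$. The harmonic measure at $0$ of the strip $|\operatorname{Im}z|<1$ equals $\nu/2$ on each boundary line.

Put $q=dQ/d\nu$ on both lines. Let $F$ be the analytic function on the strip whose real part is the Poisson integral of $q$ and which satisfies $F(0)=1$. Then $\operatorname{Re}F>0$ and $F(\bar z)=\overline{F(z)}$. Using the boundary values of $F$, define
$$g(y)=\arg F(y+i),\qquad\text{so that}\qquad q(y)=|F(y+i)|\cos g(y).$$
Since $q>0$, we have $g\in\Theta$ almost everywhere.

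Map the strip to the unit disc by $z=\frac2\pi\log\frac{1+\xi}{1-\xi}$. The function $\log F$ has bounded imaginary part, so it belongs to every Hardy space $H^p$ with $p<\infty$, by the theorem of M. Riesz [see Duren (1970)]. The function $e^{\theta z}=(\frac{1+\xi}{1-\xi})^{2\theta/\pi}$ belongs to $H^p$ for some $p>1$. Their product is in $H^1$ and vanishes at $0$. Its boundary mean is therefore zero:
$$0=\operatorname{Re}\int e^{\theta(y+i)}\log F(y+i)\,\nu(dy)=E_\theta\big[\log|F(Y+i)|-g(Y)\tan\theta\big].$$
Hence $E_\theta\log q(Y)=E_\theta[g(Y)m_\theta-b(g(Y))]$, which is the required identity. For a mixture, $F(z)=\int e^{uz}w(du)$, and $\tan g(y)$ is the posterior mean of $\tan u$. ∎

*Proof of Theorem 3.2.* For $\eta=1$, the right-hand side of (2.1) is $\mathcal K(P_\theta\|\int P_u\,w(du))$. Since $K$ is a Bregman divergence between means, the Bayes estimator is the parameter whose mean is the posterior mean of $m_u$. Lemma 6.4 thus settles the case $v_2=1$.

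*The case $v_2=1/\alpha$ with $\alpha>1$.* Here $b=\alpha b_1$ and $K=\alpha K_1$, where the index $1$ refers to a family of Lemma 6.4. Realize $Y$ as $X_\alpha$, where $(X_t)_{t\le\alpha}$ is the Lévy process whose value at time $t$ has the law with cumulant function $tb_1$ and parameter $\theta$. The law of the process given $X_\alpha$ does not depend on $\theta$, so the process can be simulated from $Y$. Put
$$Z_t=\int e^{uX_t-tb_1(u)}w(du),\qquad\Phi(t)=E_\theta[\theta X_t-tb_1(\theta)-\log Z_t].\tag{6.18}$$
Then $\Phi(0)=0$, and $\Phi(\alpha)$ is the right-hand side of (2.1).

Draw $\tau$ uniformly on $[0,\alpha]$ and consider the arc $[\tau,\tau+1]$ modulo $\alpha$. It consists of one or two intervals $[t,t']$. Condition on $\tau$ and on the increments of $X$ over the complementary intervals. The product of the ratios $Z_{t'}/Z_t$ over the intervals of the arc is then a positive probability density for the increments on the arc, with respect to their base measures. This is seen by integrating out the later increment first.

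Let $Q$ be the law of the sum of these increments under that density. The true conditional law of the sum is the member of the shape one family with parameter $\theta$. Apply $g_Q$ to the sum. By Lemma 6.4 and the data processing inequality, its $K_1$-risk given $\tau$ is at most the sum of $\Phi(t')-\Phi(t)$ over the intervals of the arc. The average over $\tau$ is
$$\frac1\alpha\Big\{\int_0^{\alpha-1}[\Phi(\tau+1)-\Phi(\tau)]\,d\tau+\int_{\alpha-1}^\alpha[\Phi(\tau+1-\alpha)+\Phi(\alpha)-\Phi(\tau)]\,d\tau\Big\}=\frac{\Phi(\alpha)}\alpha.$$
Multiplying by $\alpha$ gives (2.1).

*The case $v_2=0$.* Realize $Y$ as $X_1$ for a Brownian motion with drift or a Poisson process, and use (6.18) with $b_1=b$. Let $g_t$ be the Bayes estimator based on $X_t$. In both cases Itô's formula reads $d\log Z_t=g_{t-}\,dX_t-b(g_t)\,dt$. Hence $\Phi(1)=\int_0^1E_\theta K(\theta,g_t)\,dt$, and we take $g_w=g_\tau$ with $\tau$ uniform on $[0,1]$.

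*The case $v_2=-1/N$.* Arrange the $Y$ successes uniformly at random among $N$ trials, which produces independent Bernoulli variables. By the chain rule, the right-hand side of (2.1) is the sum of the Bernoulli risks of the $N$ successive Bayes predictive probabilities. Report one of these probabilities, chosen uniformly at random. Since $K$ is $N$ times the Bernoulli divergence, (2.1) follows. ∎

### 6.4. Proofs of Theorems 4.1–4.3

In this subsection the truth always belongs to the dictionary, so the excess-KL equals the average loss. For a finitely supported prior $\mu$ on $\Theta$, let $r(\mu)$ be the Bayes risk for one observation under the loss $K$. Let $I(\mu)$ be the mutual information between the parameter and the observation.

*Proof of Theorem 4.1 for $v_2=1$.* Lemma 6.4 gives $r(\mu)=I(\mu)$. Take $M$ functions that agree at $x_2,\dots,x_n$ and have means $N,N^2,\dots,N^M$ at $x_1$. With $\mu$ uniform on the corresponding parameters, we get $n\mathcal R_{n,M}\ge I(\mu)$.

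In each of the three families, $Y/m_\theta$ converges in law to a standard exponential variable as $m_\theta\to\infty$. The $M$ hypotheses can therefore be distinguished with error tending to zero as $N\to\infty$, and $I(\mu)\to\log M$. Theorem 3.2 gives the reverse inequality. ∎

*Proof of Theorem 4.1 for $v_2>1$, and of Theorem 4.3.* Let $v_2>0$. After a reflection if necessary, the means are unbounded above. Fix $u_0<u_1$ in $\Theta$, and let $u>u_1$ have a large mean $m$. Then
$$K(u_0,u)=\int_{m_{u_0}}^m\frac{x-m_{u_0}}{V(x)}\,dx=\frac{\log m}{v_2}+O(1),\qquad K(u,u_1)\ge c_1m,\tag{6.19}$$
where $c_1>0$ depends on $u_1$. The second bound holds because $K(u,u_1)$, as a function of $m$, has the positive increasing derivative $u-u_1$.

For $y\ge m_{u_0}$, we have
$$p_u(y)/p_{u_0}(y)\ge e^{-K(u_0,u)}\ge c_0m^{-1/v_2}.$$
Put $2\varpi=P_{u_0}(Y\ge m_{u_0})>0$. Let $h_0\equiv u_0$, and let $h_i$ equal $u$ at $x_i$ and $u_0$ elsewhere. Write $\mathbb P_i$ for the law of the sample under $h_i$. The likelihood ratio bound shows that, for every estimator and every $i$,
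$$\mathbb P_0(\hat\theta_i>u_1)\ge\varpi\qquad\text{or}\qquad\mathbb P_i(\hat\theta_i\le u_1)\ge c_0\varpi\,m^{-1/v_2}.\tag{6.20}$$

With the dictionary $(h_0,h_1)$, repeated as needed to have length $M$, this gives
$$n\mathcal R_{n,M}\ge\varpi\min\{K(u_0,u_1),\ c_0c_1m^{1-1/v_2}\}.$$
If $v_2>1$, let $m\to\infty$ and then $m_{u_1}\to\infty$. By (6.19), $\mathcal R_{n,M}=\infty$.

For Theorem 4.3, keep $u_0$ and $u_1$ fixed and use the dictionary $(h_0,\dots,h_{M-1})$. Choose $m$ so that $c_0\varpi m^{-1/v_2}=\delta$. If the second alternative in (6.20) holds for some $i\le M-1$, the total loss is at least $c_1m$ with $\mathbb P_i$-probability at least $\delta$, and $m$ is of order $\delta^{-v_2}$.

Otherwise, the number of indices $i\le M-1$ with $\hat\theta_i>u_1$ has $\mathbb P_0$-mean at least $\varpi(M-1)$. It is then at least $\varpi(M-1)/2$ with probability at least $\varpi/2$. Each such index contributes at least $K(u_0,u_1)$ to the loss. The theorem follows for $\delta_0$ small enough. ∎

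*Proof of Theorem 4.2.* We use a random codebook as the dictionary, in the spirit of Merhav, Guo and Shamai (2010). Fix a finitely supported $\mu$ that is not a point mass, and let $Q=\int P_u\,\mu(du)$.

We need the soft covering lemma [Wyner (1975), Cuff (2013)]. Fix $R>I(\mu)$ and draw at least $e^{nR}$ independent vectors from $\mu^{\otimes n}$. The lemma states that the uniform mixture of the corresponding product laws is at expected total variation distance $o(1)$ from $Q^{\otimes n}$ as $n\to\infty$.

Fix $\varepsilon>0$ and let $n=\lfloor(\log M)/(I(\mu)+\varepsilon)\rfloor$. Draw all the values $h_j(x_i)$ independently from $\mu$, and choose the truth uniformly in the dictionary. For each atom $u$ of $\mu$, the proportion of candidates with $h_j(x_1)=u$ tends to $\mu(\{u\})$. Apply the soft covering lemma to the last $n-1$ coordinates of these candidates. It follows that the law of $(\theta_1,Y_1,\dots,Y_n)$ given the dictionary is at expected total variation distance $o(1)$ from
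$$\mu(du)P_u(dy_1)\otimes Q^{\otimes(n-1)}.$$

An estimator of $\theta_1$ may be projected on the convex hull of the support of $\mu$, where the loss is bounded. Its average risk is therefore at least $r(\mu)-o(1)$. By symmetry the same bound holds at every coordinate. Letting $\varepsilon\to0$ gives
$$\liminf_{M\to\infty}\ \sup_n\frac{n\mathcal R_{n,M}}{\log M}\ge\frac{r(\mu)}{I(\mu)}.\tag{6.21}$$

Now let $\mu$ be uniform on $\{u_0-t,u_0+t\}$, with $t\to0$. Write $m=m_{u_0}$, and let $V,V',V''$ be evaluated at $m$. Let $\bar u$ be the parameter whose mean is that of $Q$, and let $g$ be the Bayes estimator. The Pythagorean identities for $\mathcal K$ and for Bregman divergences give
$$\int K(u,\bar u)\,\mu(du)=I(\mu)+\mathcal K(Q\|P_{\bar u})=r(\mu)+E_QK(g(Y),\bar u).$$
The left-hand side is equivalent to $t^2V/2$. Taylor expansion gives $\bar u=u_0+t^2V'/2+o(t^2)$ and
$$m_{g(y)}-m_{\bar u}=t^2V\cdot(y-m)+o(t^2),$$
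$$\frac{dQ}{dP_{\bar u}}(y)=1+\frac{t^2}2\big[(y-m)^2-V-V'\cdot(y-m)\big]+o(t^2).$$
These expansions can be integrated because $P_{u_0}$ has exponential moments.

The third and fourth cumulants of $P_{u_0}$ are $VV'$ and $VV'^2+V^2V''$. The bracket therefore has mean zero and variance $V^2(2+V'')$. It follows that
$$E_QK(g(Y),\bar u)=\frac{t^4V^2}2+o(t^4),\qquad\mathcal K(Q\|P_{\bar u})=\frac{t^4V^2(2+V'')}8+o(t^4).$$
Hence
$$\frac{r(\mu)}{I(\mu)}=1+\frac{t^2V}{4}(V''-2)+o(t^2),$$
and both claims follow from (6.21). ∎
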